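# A short proof of canonical complexity for multi-index sequential Monte Carlo ratio estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior expectations are expensive to compute when the normalizing constant is unknown and the likelihood is available only through discretizations. Law, Walton, Yang and Jasra showed that their multi-index sequential Monte Carlo (MISMC) ratio estimator nevertheless attains mean square error $O(\varepsilon^2)$ at cost $O(\varepsilon^{-2})$. We give a short, self-contained proof of this theorem. An omitted index is treated as a sampler with no particles, and one error bound, of order $1/(N+1)$, is proved for all particle numbers $N\ge0$. Rounding a geometric allocation down then produces the total degree index set, and error and cost are each bounded by one geometric series. The estimator is unchanged, and neither the assumed bias rate nor independence between the samplers is needed.

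## 1 Introduction

Multilevel Monte Carlo (MLMC) [6, 8] writes an expectation as a sum of increments between resolutions, and spends few samples on the increments that are expensive and small. Multi-index Monte Carlo (MIMC) [7] refines each direction separately and uses mixed increments. When these decay quickly enough, a mean square error (MSE) of $\varepsilon^2$ costs $O(\varepsilon^{-2})$, as it would with exact independent samples. This is called the canonical rate.

In Bayesian inference one cannot usually sample the target directly, so the increments are estimated by Markov chain or sequential Monte Carlo (SMC) methods [5]. Multilevel SMC samplers were developed in [1], and multi-index methods for inference in [9, 16]. Law, Walton, Yang and Jasra [10], following a strategy used in [2], estimate the un-normalized integral and the normalizing constant by separate multi-index sums and divide at the end. Their main result [10, Theorem 4.2] is that this ratio has the canonical rate on a total degree index set.

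The proof in [10] rests on eight lemmas. Three bound the variance of a sampler, through a martingale decomposition, the Burkholder–Davis–Gundy and Marcinkiewicz–Zygmund inequalities, and an induction on the normalized particle flow. One treats the ratio and separates bias from variance. Four balance these against the cost, using two estimates of exponential integrals from [7], a logarithmic correction to the truncation level, and a Lagrange multiplier. We know of no other proof. The later work [11] quotes both the variance bound and the main theorem from [10].

The present proof has two steps.

1. The mean and variance of the *un-normalized* particle measure are treated in one induction. Unbiasedness, applied to the square of the test function, controls the variance added at each stage.
2. The resulting bound is written so that it also holds with zero particles, and the sample sizes are rounded down. Truncation and sampling errors are then terms of the same geometric series, so no sum over a simplex or its complement has to be estimated.

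The tools are the law of total variance, the Cauchy–Schwarz and Minkowski inequalities, and routine passages to the limit.

Several ingredients have precedents. Induction over the stages of a particle method is customary [3]. The one-step conditional moments used below are standard [4]. They appear in Schweizer [14, Section 2], who also notes the elementary $L^2$ bound on the propagator [14, Section 4.2]. Rounded-down sample sizes occur in Vihola's idealized MLMC estimator [15, Definition 18], whose limiting variance and cost are computed there. An allocation exponent between the cost and variance rates is familiar from randomized MLMC [13]. The randomized MISMC estimator of [11] already does without a bias rate, although it is a different estimator and its cost is bounded in expectation. Finally, dividing a budget among blocks, giving nothing to the remote ones, and adding the errors is in the spirit of Maiorov's discretization technique [12]. Our contribution is to combine these ideas into a short proof of the theorem of [10].

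Section 2 describes the problem and Section 3 recalls the two underlying methods. Section 4 defines the estimator and derives the main result from a bound for a single sampler, which is proved in Section 5. The appendix, which the main result does not need, covers the other index sets discussed in [10].

## 2 Motivating Problem

Let $\pi_0$ be a prior on a measurable space $\mathsf X$ and let $L\ge0$ be a likelihood. All functions are real-valued and measurable, and $\mu(g)$ denotes $\int g\,d\mu$. Put $f(dx)=L(x)\pi_0(dx)$ and suppose $Z=f(1)\in(0,\infty)$. Given an $f$-integrable function $\varphi$, the goal is to compute

$$\pi(\varphi)=f(\varphi)/Z .$$

For example, $x$ may parameterize the coefficient of an elliptic PDE whose solution is observed with noise. Evaluating $L$ then requires a mesh, say of width $2^{-\alpha_i}$ in direction $i$.

Accordingly, we have access only to approximations $L_\alpha\ge0$ and $\varphi_\alpha$, indexed by $\alpha\in\mathbb Z_+^D=\{0,1,\dots\}^D$. Write $f_\alpha(dx)=L_\alpha(x)\pi_0(dx)$. Throughout, $\zeta$ stands for $\varphi$ or $1$, and $\zeta_\alpha$ for $\varphi_\alpha$ or $1$ respectively. The integrals $f_\alpha(\zeta_\alpha)$ are finite and, as the multi-index decomposition in [10] presupposes, consistent:

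$$f_\alpha(\zeta_\alpha)\to f(\zeta)\qquad\text{as }\min_i\alpha_i\to\infty. \tag{1}$$

## 3 Computational Methodology

### 3.1 Multi-index Monte Carlo

Let $K_\alpha=\{k\in\{0,1\}^D:\alpha-k\in\mathbb Z_+^D\}$ and $|k|=\sum_i k_i$. The mixed increment of a family $(u_\alpha)$ is

$$\Delta u_\alpha=\sum_{k\in K_\alpha}(-1)^{|k|}u_{\alpha-k}.$$

Its sum over a box $\{0\le\alpha\le a\}$ telescopes to $u_a$. Hence, by (1),

$$f(\zeta)=\sum_{\alpha\in\mathbb Z_+^D}\Delta\big(f_\alpha(\zeta_\alpha)\big) \tag{2}$$

whenever the series converges absolutely. MIMC estimates the terms belonging to a finite index set. A *total degree* index set is one of the form

$$\{\alpha\in\mathbb Z_+^D:\langle\alpha,\delta\rangle\le\ell\},\qquad \delta_i\in(0,1],\quad \sum_i\delta_i=1 .$$

The only series we need to evaluate is

$$S(a):=\sum_{\alpha\in\mathbb Z_+^D}2^{-\langle\alpha,a\rangle}=\prod_{i=1}^D\frac1{1-2^{-a_i}}<\infty,\qquad a\in(0,\infty)^D .$$

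### 3.2 Sequential Monte Carlo samplers

Let $F_1$ be a probability measure and let $H_1,\dots,H_{J-1}$ be bounded positive functions. Define $F_{j+1}(d\mathbf x)=H_j(\mathbf x)F_j(d\mathbf x)$. For $j=2,\dots,J$, let $\mathcal M_j$ be a Markov kernel that leaves $F_j$ invariant. As in the analysis of [10], these objects are fixed in advance and resampling is multinomial. Write $\Pi_j^N$ for the empirical distribution of the $N\ge1$ particles at stage $j$.

**Algorithm 1 (SMC sampler).** Draw $\mathbf x_1^{(1)},\dots,\mathbf x_1^{(N)}$ independently from $F_1$ and set $Z_1^N=1$. For $j=1,\dots,J-1$:

1. Set $Z_{j+1}^N=Z_j^N\,\Pi_j^N(H_j)$.
2. Independently for $i=1,\dots,N$, choose $m$ with probability proportional to $H_j(\mathbf x_j^{(m)})$, and draw $\mathbf x_{j+1}^{(i)}$ from $\mathcal M_{j+1}(\mathbf x_j^{(m)},\cdot)$.

The estimator of $F_j$ is $F_j^N=Z_j^N\,\Pi_j^N$.

## 4 Multi-index sequential Monte Carlo

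### 4.1 Formulation

We recall the construction of [10]. Write points of $\mathsf X^{2^D}$ as $\mathbf x=(x_k)_{k\in\{0,1\}^D}$, and let $\Pi_0$ be the law of $(x,\dots,x)$ for $x\sim\pi_0$. Define

$$\mathbf L_\alpha(\mathbf x)=\max_{k\in K_\alpha}L_{\alpha-k}(x_k),\qquad F_\alpha(d\mathbf x)=\mathbf L_\alpha(\mathbf x)\,\Pi_0(d\mathbf x),$$

$$\psi_{\zeta_\alpha}(\mathbf x)=\frac1{\mathbf L_\alpha(\mathbf x)}\sum_{k\in K_\alpha}(-1)^{|k|}L_{\alpha-k}(x_k)\,\zeta_{\alpha-k}(x_k).$$

Here $\mathbf L_\alpha>0$ by Assumption 4.1 below. At $\mathbf x=(x,\dots,x)$ the last sum equals $\Delta(L_\alpha\zeta_\alpha)(x)$. Therefore

$$F_\alpha(\psi_{\zeta_\alpha})=\Delta\big(f_\alpha(\zeta_\alpha)\big),\qquad F_\alpha(\psi_{\zeta_\alpha}^2)=\int\frac{\big(\Delta(L_\alpha\zeta_\alpha)(x)\big)^2}{\mathbf L_\alpha(x,\dots,x)}\,\pi_0(dx). \tag{3}$$

Factor $\mathbf L_\alpha=H_{\alpha,1}\cdots H_{\alpha,J-1}$ into positive functions. Tempering is the case $H_{\alpha,j}=\mathbf L_\alpha^{\tau_{j+1}-\tau_j}$ with $0=\tau_1<\dots<\tau_J=1$. Run Algorithm 1 with $F_1=\Pi_0$, these factors, and any invariant kernels. Then $F_J=F_\alpha$, and we denote the output $F_J^N$ by $F_\alpha^N$.

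Let $0<Z_{\min}\le Z$. Given a finite set $\mathcal I$ and sample sizes $(N_\alpha)_{\alpha\in\mathcal I}$, run one sampler for each $\alpha\in\mathcal I$. The MISMC ratio estimator is

$$\widehat\varphi^{\rm MI}_{\mathcal I}=\frac{\widehat f(\varphi)}{\max\{\widehat f(1),Z_{\min}\}},\qquad \widehat f(\zeta)=\sum_{\alpha\in\mathcal I}F_\alpha^{N_\alpha}(\psi_{\zeta_\alpha}). \tag{4}$$

As in [10], its cost is $\sum_{\alpha\in\mathcal I}N_\alpha C_\alpha$, where $C_\alpha$ is the cost per particle at index $\alpha$.

We add one convention: **a sampler with no particles returns zero**, that is, $F_\alpha^0:=0$. With $N_\alpha=0$ for $\alpha\notin\mathcal I$, the sum in (4) may be taken over all of $\mathbb Z_+^D$.

### 4.2 Main result

**Assumption 4.1.** The number of stages $J$ is fixed, and there is $c\ge1$ such that $H_{\alpha,j}\le c$ and $\mathbf L_\alpha\ge c^{-1}$ for all $\alpha$ and $j$.

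The following is the error bound of [10, Theorem 4.1], with an explicit constant and with $N=0$ allowed. Its proof is in Section 5.

**Theorem 4.1.** *Under Assumption 4.1, for every $\alpha$, every $\psi$ with $F_\alpha(\psi^2)<\infty$, and every integer $N\ge0$,*

$$\mathbb E\big[(F_\alpha^N(\psi)-F_\alpha(\psi))^2\big]\le\frac{2Jc^{J-1}}{N+1}\,F_\alpha(\psi^2).$$

**Assumption 4.2.** There are $\kappa>0$ and $\beta,\gamma\in(0,\infty)^D$ such that, for all $\alpha$ and for $\zeta\in\{\varphi,1\}$,

- (V) $\pi_0\big((\Delta(L_\alpha\zeta_\alpha))^2\big)\le\kappa\,2^{-\langle\alpha,\beta\rangle}$;
- (C) $C_\alpha\le\kappa\,2^{\langle\alpha,\gamma\rangle}$.

Both assumptions are contained in those with the same numbers in [10]. There (V) is required for every bounded Lipschitz function, so all such $\varphi$ are covered. If $\varphi$ and $1$ have different exponents $\beta$, take their componentwise minimum.

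**Theorem 4.2.** *Suppose Assumptions 4.1 and 4.2 hold, with $\beta_i>\gamma_i$ for all $i$. There is $C<\infty$ such that, for every $\varepsilon>0$, some total degree index set $\mathcal I$ and sample sizes $(N_\alpha)_{\alpha\in\mathcal I}$ give*

$$\mathbb E\big[(\widehat\varphi^{\rm MI}_{\mathcal I}-\pi(\varphi))^2\big]\le C\varepsilon^2,\qquad {\rm COST}(\widehat\varphi^{\rm MI}_{\mathcal I})\le C\varepsilon^{-2}.$$

*Proof.* Fix any $r$ with $\gamma_i<r_i<\beta_i$ for all $i$, and put

$$N_\alpha=\big\lfloor\varepsilon^{-2}\,2^{-\langle\alpha,r\rangle}\big\rfloor,\qquad\alpha\in\mathbb Z_+^D .$$

The indices that receive a particle form the set $\mathcal I=\{\alpha:\langle\alpha,r\rangle\le\log_2\varepsilon^{-2}\}$. This is a total degree set with $\delta=r/\sum_i r_i$. (It is empty if $\varepsilon>1$, which does not affect the argument.)

Since $N_\alpha\le\varepsilon^{-2}2^{-\langle\alpha,r\rangle}$, condition (C) gives

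$$\sum_\alpha N_\alpha C_\alpha\le\kappa\,S(r-\gamma)\,\varepsilon^{-2}.$$

Write $\|\cdot\|_2$ for the root mean square norm and set $A=(2Jc^J\kappa)^{1/2}$. By (3) and (V), $F_\alpha(\psi_{\zeta_\alpha}^2)\le c\kappa2^{-\langle\alpha,\beta\rangle}$. Since $N_\alpha+1>\varepsilon^{-2}2^{-\langle\alpha,r\rangle}$, Theorem 4.1 gives, for *every* $\alpha\in\mathbb Z_+^D$,

$$\big\|F_\alpha^{N_\alpha}(\psi_{\zeta_\alpha})-\Delta\big(f_\alpha(\zeta_\alpha)\big)\big\|_2\le A\,\varepsilon\,2^{-\langle\alpha,\beta-r\rangle/2}. \tag{5}$$

Outside the finite set $\mathcal I$ the left side is $|\Delta(f_\alpha(\zeta_\alpha))|$, so the series (2) converges absolutely. Summing (5) by Minkowski's inequality yields

$$\|\widehat f(\zeta)-f(\zeta)\|_2\le A\,S\big(\tfrac{\beta-r}2\big)\,\varepsilon,\qquad\zeta\in\{\varphi,1\}. \tag{6}$$

Finally, let $\widehat Z=\max\{\widehat f(1),Z_{\min}\}$. Since $Z\ge Z_{\min}$, we have $|\widehat Z-Z|\le|\widehat f(1)-f(1)|$. Since $f(\varphi)=\pi(\varphi)Z$,

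$$\widehat\varphi^{\rm MI}_{\mathcal I}-\pi(\varphi)=\frac{\big(\widehat f(\varphi)-f(\varphi)\big)-\pi(\varphi)\big(\widehat Z-Z\big)}{\widehat Z}. \tag{7}$$

Together with (6) and $\widehat Z\ge Z_{\min}$, this gives

$$\|\widehat\varphi^{\rm MI}_{\mathcal I}-\pi(\varphi)\|_2\le\frac{1+|\pi(\varphi)|}{Z_{\min}}\,A\,S\big(\tfrac{\beta-r}2\big)\,\varepsilon .\qquad\blacksquare$$

**Remark 4.1 (Unused hypotheses).** In [10] the samplers at different indices are independent, and a bias rate $s\in(0,\infty)^D$ is also assumed:

- (B) $|\Delta(f_\alpha(\zeta_\alpha))|\le\kappa\,2^{-\langle\alpha,s\rangle}$.

The proof above uses neither. It also needs no a priori bound on the random ratio, because the coefficient $\pi(\varphi)$ in (7) is deterministic.

**Remark 4.2 (Other index sets).** The theorem leaves the weights $\delta$ to be chosen. The authors of [10] also discuss the particular choice $\delta\propto s$, and tensor product sets when $\sum_i\gamma_i/s_i\le2$. Appendix A recovers both statements.

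## 5 Proof of Theorem 4.1

Fix $\alpha$ and use the notation of Section 3.2, so that $F_\alpha=F_J$.

If $N=0$, the Cauchy–Schwarz inequality gives the result:

$$F_J(\psi)^2\le F_J(1)\,F_J(\psi^2)\le c^{J-1}F_J(\psi^2).$$

Let $N\ge1$. We show by induction on $j$ that, for all bounded $\psi$,

$$\mathbb E\,F_j^N(\psi)=F_j(\psi),\qquad \operatorname{Var}F_j^N(\psi)\le\frac{j\,c^{j-1}}N\,F_j(\psi^2). \tag{8}$$

For $j=1$ this holds because the particles are independent draws from $F_1$.

Assume (8) for some $j<J$, and set $Q\psi(\mathbf x)=H_j(\mathbf x)\int\psi(\mathbf y)\,\mathcal M_{j+1}(\mathbf x,d\mathbf y)$. Then

$$F_j(Q\psi)=F_{j+1}(\psi),\qquad (Q\psi)^2\le c\,Q(\psi^2). \tag{9}$$

The identity is the invariance of $F_{j+1}$ under $\mathcal M_{j+1}$. The inequality follows from Cauchy–Schwarz and $H_j\le c$.

Let $\mathcal G$ be generated by the particles of stages $1,\dots,j$. The factor $Z_{j+1}^N=Z_j^N\Pi_j^N(H_j)$ is $\mathcal G$-measurable and at most $c^j$. Given $\mathcal G$, the new particles are independent and identically distributed, and a bounded function $g$ of any one of them has mean $\Pi_j^N(Qg)/\Pi_j^N(H_j)$. Thus $F_{j+1}^N(\psi)$ is the average of $N$ conditionally independent copies of $Y=Z_{j+1}^N\,\psi(\mathbf x_{j+1}^{(1)})$, where

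$$\mathbb E[Y\mid\mathcal G]=F_j^N(Q\psi),\qquad \mathbb E[Y^2\mid\mathcal G]=Z_{j+1}^N\,F_j^N\big(Q(\psi^2)\big)\le c^j\,F_j^N\big(Q(\psi^2)\big).$$

Apply the unbiasedness in (8) to both $Q\psi$ and $Q(\psi^2)$. By (9),

$$\mathbb E\,Y=F_{j+1}(\psi),\qquad \mathbb E\,Y^2\le c^j\,F_{j+1}(\psi^2).$$

The first relation is unbiasedness at stage $j+1$. The second, with the law of total variance, (8) and (9), gives

$$\begin{aligned}
\operatorname{Var}F_{j+1}^N(\psi)&=\operatorname{Var}F_j^N(Q\psi)+\frac1N\,\mathbb E\operatorname{Var}(Y\mid\mathcal G)\\
&\le\frac{j\,c^{j-1}}N\,F_j\big((Q\psi)^2\big)+\frac{c^j}N\,F_{j+1}(\psi^2)\ \le\ \frac{(j+1)\,c^j}N\,F_{j+1}(\psi^2).
\end{aligned}$$

This completes the induction. Taking $j=J$ and using $1/N\le2/(N+1)$ proves the theorem for bounded $\psi$.

For general $\psi$, apply this to $\psi_m=\psi\,\mathbf 1_{\{|\psi|\le m\}}$. As $m\to\infty$, $F_J^N(\psi_m)\to F_J^N(\psi)$ pointwise and $F_J(\psi_m)\to F_J(\psi)$, so Fatou's lemma gives the result. $\blacksquare$

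## Appendix A. Proofs relating to Remark 4.2

Assume (B) in addition to the hypotheses of Theorem 4.2, and let $0<\varepsilon\le1$. For any finite set $\mathcal I$, take $N_\alpha=\lceil\varepsilon^{-2}2^{-\langle\alpha,r\rangle}\rceil$ on $\mathcal I$, with $r$ as before. Then (5) holds on $\mathcal I$, and (B) bounds the remaining terms of (2). Rounding up adds at most one particle per index. By (7), the conclusions of Theorem 4.2 therefore hold for $\mathcal I$ provided that

$$T:=\sum_{\alpha\notin\mathcal I}2^{-\langle\alpha,s\rangle}=O(\varepsilon),\qquad W:=\sum_{\alpha\in\mathcal I}2^{\langle\alpha,\gamma\rangle}=O(\varepsilon^{-2}).$$

**Prescribed weights.** Suppose that $\max_i\gamma_i/\delta_i<2\min_i s_i/\delta_i$, a condition that also appears in [7, Lemma 2.3]. It holds for $\delta\propto s$ under the relation $2s_i\ge\beta_i>\gamma_i$ used in [10].

Choose a multiple $q$ of $\delta$ with $\gamma_i<q_i<2s_i$ for all $i$, and let $\mathcal I=\{\alpha:\langle\alpha,q\rangle\le\log_2\varepsilon^{-2}\}$. We have $1<\varepsilon\,2^{\langle\alpha,q\rangle/2}$ outside $\mathcal I$, and $1\le\varepsilon^{-2}2^{-\langle\alpha,q\rangle}$ on $\mathcal I$. Inserting these factors, as in a Chernoff bound, gives

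$$T\le S(s-q/2)\,\varepsilon,\qquad W\le S(q-\gamma)\,\varepsilon^{-2}.$$

**Tensor product sets.** Suppose that $\sum_i\gamma_i/s_i\le2$. Let $\mathcal I=\{0\le\alpha\le a\}$, where $a_i=\lfloor s_i^{-1}\log_2\varepsilon^{-1}\rfloor$. Then

$$T\le S(s)\sum_{i=1}^D2^{-(a_i+1)s_i}\le D\,S(s)\,\varepsilon,\qquad W\le S(\gamma)\,2^{\langle a,\gamma\rangle}\le S(\gamma)\,\varepsilon^{-2}.\qquad\blacksquare$$

## References

Numbered statements are cited from the arXiv texts where these are listed, and from the revised text in the case of [10].

[1] A. Beskos, A. Jasra, K. Law, R. Tempone and Y. Zhou. Multilevel sequential Monte Carlo samplers. *Stochastic Process. Appl.* 127, 2017.

[2] N. K. Chada, J. Franks, A. Jasra, K. J. H. Law and M. Vihola. Unbiased inference for discretely observed hidden Markov model diffusions. arXiv:1807.10259.

[3] D. Crisan and A. Doucet. A survey of convergence results on particle filtering methods for practitioners. *IEEE Trans. Signal Process.* 50, 2002.

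[4] P. Del Moral. *Feynman–Kac Formulae.* Springer, 2004.

[5] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68, 2006.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[7] A.-L. Haji-Ali, F. Nobile and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* 132, 2016. arXiv:1405.3757.

[8] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Springer, 2001.

[9] A. Jasra, K. Kamatani, K. J. H. Law and Y. Zhou. A multi-index Markov chain Monte Carlo method. arXiv:1704.00117.

[10] K. J. H. Law, N. Walton, S. Yang and A. Jasra. Multi-index sequential Monte Carlo ratio estimators for Bayesian inverse problems. arXiv:2203.05351.

[11] X. Liang, S. Yang, S. L. Cotter and K. J. H. Law. A randomized multi-index sequential Monte Carlo method. arXiv:2210.15390.

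[12] V. E. Maiorov. Discretization of the problem of diameters. *Uspekhi Mat. Nauk* 30, 1975.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[14] N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382.

[15] M. Vihola. Unbiased estimators and multilevel Monte Carlo. *Oper. Res.* 66, 2018. arXiv:1512.01022.

[16] Y. Xu, A. Jasra and K. J. H. Law. Multi-index sequential Monte Carlo methods for partially observed stochastic partial differential equations. arXiv:1805.00415.
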